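# DISTRIBUTED STRICT FEASIBILITY FOR MONOTONE OPERATORS: THE NUMBER OF POINTS NEEDED

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $A$ be a nonempty open convex set in the product of a Banach space and its dual. We determine the least $m$ such that, whenever an average of points of a maximal monotone graph lies in $A$, some average of $m$ points does. The operators are assumed to be of type (NI), which is no restriction in reflexive spaces. Only two answers occur. If the duality product is nonnegative on the barrier cone of $A$, then $m=1$. Otherwise $m$ is the dimension of that cone, possibly infinite, even for gradients of smooth convex functions. We also bound the distance from the graph to $A$. The constant is optimal when the cone has dimension at least three, and for an infinite-dimensional cone it stays optimal when any fixed number of points may be averaged. The results are applied to variational inequalities in reflexive spaces.

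AMS Classification: 47H05, 49J40, 52A35, 90C33.

Key Words: monotone operators, distributed strict feasibility, Carathéodory number, barrier cone, copositivity, Haraux function.

## SIGNIFICANCE AND EXPLANATION

The usual test for stability of a monotone variational inequality asks for a strictly feasible point. McLinden showed that it is enough to find several points which are strictly feasible on average, and that a single strictly feasible point then exists. This is surprising because the graph of a nonlinear operator is not convex.

This paper identifies the constraint systems for which that happens, through a sign condition on the constraint normals. When the condition fails, monotonicity is of no help in the worst case: one needs as many points as for an arbitrary connected set. For example, one point suffices for the system $z>0$, $w>0$ in $\mathbb R^n\times\mathbb R^n$. If just one of these inequalities is reversed, $2n$ points may be needed.

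---

**1. Introduction.** Let $Z\ne\{0\}$ be a real Banach space with dual $W$, and let $G\subset E:=Z\times W$ be the graph of a maximal monotone operator. An *$m$-point average* from $G$ is a combination

$$\tilde x=(\tilde z,\tilde w)=\sum_{j=1}^m\lambda_j(z_j,w_j),\qquad (z_j,w_j)\in G,\quad \lambda_j\ge0,\quad \sum\lambda_j=1. \tag{1.1}$$

We write $\operatorname{conv}_mG$ for the set of these averages. The *defect* of the combination (1.1) is

$$\delta:=\sum\lambda_j\langle z_j,w_j\rangle-\langle\tilde z,\tilde w\rangle. \tag{1.2}$$

Mangasarian-McLinden [10] and McLinden [12] used such averages to bound solutions and to certify stability. In [12], $Z$ is reflexive, $T$ is monotone, and $C\subset Z$ is closed and convex, with normality operator $N_C$ and barrier cone $D$. The sum $T+N_C$ is assumed maximal. Let $G$ be its graph, and for a parameter $a\in W$ put $A=Z\times(a-\operatorname{int}D)$. Then *strict feasibility* says that $G$ meets $A$, while *distributed strict feasibility* says that $\operatorname{conv}G$ meets $A$. By [12, Corollary 4A] the two conditions are equivalent.

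We ask which property of $A$ is responsible, and how many points are needed without it. Let $\mathcal M$ be the class of maximal monotone graphs of type (NI), recalled in §2. For a nonempty open convex $A\subset E$, define $m(A)$ as the least $m\ge1$ such that

$$A\cap\operatorname{conv}G\ne\emptyset\ \Longrightarrow\ A\cap\operatorname{conv}_mG\neq\emptyset\qquad\text{for all }G\in\mathcal M,$$

with $m(A)=\infty$ if there is no such $m$. Our main result is that $m(A)=1$ if the duality product is nonnegative on the barrier cone of $A$, and that $m(A)$ equals the dimension of this cone in every other case.

Section 2 collects facts about the operators, and §3 defines the two invariants of $A$ on which the results depend. In §4, Theorem 1 estimates the distance from $G$ to a convex set and Theorem 2 computes $m(A)$. Section 5 studies the sharpness of the estimate and what can be gained by averaging $m$ points. Section 6 returns to variational inequalities, allowing a nonmonotone linear term.

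The following notation is used throughout. The norm on $E$ is $(\|z\|^2+\|w\|^2)^{1/2}$. Elements of $E^*$ are written $\nu=(\zeta,\omega)\in Z^{**}\times W$, so that $E\subset E^*$ isometrically. Put

$$q(\nu):=\langle\zeta,\omega\rangle,\qquad [\nu,\nu']:=\langle\zeta,\omega'\rangle+\langle\zeta',\omega\rangle .$$

The value of $\nu$ at $x\in E$ is $[\nu,x]$, and

$$q(\nu+\nu')=q(\nu)+[\nu,\nu']+q(\nu'),\qquad |[\nu,\nu']|\le\|\nu\|\,\|\nu'\|,\qquad |q(\nu)|\le\tfrac12\|\nu\|^2 .$$

The support function of $A$ is $\sigma_A$. The distance between two sets is the infimum of the distances between their points.

**2. A regularity assumption and its consequences.** A maximal monotone graph $G$ is of *type (NI)* if

$$\inf_{g\in G}q(\nu-g)\le0\quad\text{for all }\nu\in E^*. \tag{2.1}$$

When $Z$ is reflexive this follows from maximality. In any Banach space it holds for subdifferentials of proper lower semicontinuous convex functions [21, 22]. The class $\mathcal M$ is invariant under translations and under dilations $G\mapsto\tau G$, $\tau>0$.

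The *Haraux function* [1] of $G\in\mathcal M$ is

$$H(x):=\sup_{g\in G}\,-q(x-g)\in[0,\infty].$$

For an average (1.1) of points $g_j$ and any $g\in G$, monotonicity gives $0\le\sum\lambda_jq(g_j-g)=\delta+q(\tilde x-g)$. Hence

$$H(\tilde x)\le\delta, \tag{2.2}$$

which is a form of the transportation formula of [2].

**PROPOSITION 1.** *If $G\in\mathcal M$ and $x\in E$, then*

$$\inf_{g\in G}\{q(g-x)+\tfrac12\|g-x\|^2\}=0, \tag{2.3}$$

*and consequently*

$$\operatorname{dist}(x,G)^2\le2H(x). \tag{2.4}$$

Property (2.3) is Simons' quasidensity, which for maximal monotone graphs is equivalent to (2.1); see [21, 22]. Inequality (2.4) follows because $q(g-x)\ge-H(x)$. It appears in Combettes-Mayrand [4] for reflexive spaces and in Yang [25] for type (NI). Voisei-Zălinescu [24] had obtained it with constant 4.

**PROPOSITION 2.** *Each $G\in\mathcal M$ is path connected. Hence $\Pi(\operatorname{conv}G)=\Pi(\operatorname{conv}_dG)$ for every continuous linear map $\Pi:E\to\mathbb R^d$, $d\ge1$.*

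*Proof.* Start with the segment joining two points of $G$, parametrized by $[0,1]$. At stage $j$ we have a polygonal path whose vertices lie in $G$ and occur at the parameters $i2^{-j}$. Let $Q_j$ be the largest value of $q(g'-g'')$ over its edges $g'g''$. For each edge, with midpoint $x$, use (2.3) to insert a vertex $g\in G$ with $q(g-x)+\frac12\|g-x\|^2\le4^{-j}$. The parallelogram identity for $q$ gives

$$q(g-g')+q(g-g'')+\|g-x\|^2\le\tfrac12Q_j+2\cdot4^{-j}.$$

All three terms on the left are nonnegative. Thus $Q_j=O(2^{-j})$, and successive paths differ uniformly by $O(2^{-j/2})$. The limit path is continuous and lies in the closed set $G$ at all dyadic parameters, hence at all parameters.

The second assertion follows from the Fenchel-Bunt theorem [5, Theorem 18]: each point in the convex hull of a connected subset of $\mathbb R^d$ is a convex combination of $d$ of its points. ∎

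**3. Sets $A$ with copositive normals.** For a nonempty convex $A\subset E$, let $\operatorname{bar}A:=\{\nu\in E^*\mid\sigma_A(\nu)<\infty\}$ be its barrier cone. Define

$$d(A):=\dim\operatorname{span}\operatorname{bar}A,\qquad \theta(A):=\sup\{-q(\nu)\mid\nu\in\operatorname{bar}A,\ \|\nu\|\le1\}. \tag{3.1}$$

Both numbers are unchanged by translating, dilating or negating $A$, and $0\le\theta(A)\le\frac12$. We say that $A$ has *copositive normals* if $\theta(A)=0$, that is, if $q\geq0$ on $\operatorname{bar}A$.

A bounded set has $\theta(A)=\frac12$ and $d(A)=\dim E$. Sets of the form $U\times W$ or $Z\times V$, including the one used in [12], have copositive normals, since $q$ vanishes on their barrier cones.

The terminology comes from consistent finite systems

$$A=\{x\mid[\nu_i,x]<\beta_i,\ i=1,\dots,k\}. \tag{3.2}$$

By Farkas' lemma, $\operatorname{bar}A$ is the convex cone generated by the $\nu_i$. So $d(A)$ is the rank of the system, and $\theta(A)=0$ exactly when the matrix $([\nu_i,\nu_j])$ is copositive. This holds for the system $z>0$, $w>0$ in $\mathbb R^n\times\mathbb R^n$. It fails if one of these $2n$ inequalities is reversed.

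**4. Main results: the number of points.** We first estimate how far $G$ can be from a convex set containing one of its averages. By (2.2), the next theorem applies to any average $\tilde x$, with its defect in place of $H(\tilde x)$.

**THEOREM 1.** *Let $G\in\mathcal M$, let $A\subset E$ be convex, and let $\tilde x\in A$ satisfy $H(\tilde x)<\infty$.*

*(a) One has*

$$\operatorname{dist}(G,A)^2\le4\,\theta(A)\,H(\tilde x). \tag{4.1}$$

*(b) If $\theta(A)=0$ and $A$ contains the open ball of radius $r>0$ about $\tilde x$, then $G\cap A\neq\emptyset$ and*

$$\operatorname{dist}(\tilde x,G\cap A)\le\frac{H(\tilde x)}r+\frac r2. \tag{4.2}$$

Both parts rest on the following lemma. Let $\varphi$ be the largest lower semicontinuous convex function on $E$ with $\varphi\le q$ on $G$ (cf. [3]). The Fitzpatrick function [7], $q+H=\sup_{g\in G}\{[g,\cdot]-q(g)\}$, is one such function. Hence $\varphi$ is proper, and by (2.4)

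$$\Gamma:=\varphi-q\ \ge\ H\ \ge\ \tfrac12\operatorname{dist}(\cdot,G)^2. \tag{4.3}$$

**LEMMA 1.** *Assume $H(0)<\infty$. Let $h:E\to[0,\infty)$ be continuous and convex, and let $\Lambda>1$, $\varepsilon>0$. Then there exist $x\in E$, $\nu\in\partial h(x)$ and $e\in E^*$ with $\|e\|\le\varepsilon$ such that*

$$(\Lambda^2-1)\Gamma(x)+[\nu+e,x]+q(\nu+e)\le H(0). \tag{4.4}$$

*Proof.* Since $q\ge-H(0)$ on $G$, we have $\varphi\ge-H(0)$ on $E$. Therefore the proper lower semicontinuous function

$$\Psi:=(\Lambda-1)\Gamma+\varphi+h=\Lambda\varphi+h-(\Lambda-1)q$$

is bounded below. By Ekeland's principle [6], some $x$ minimizes $\Psi+\varepsilon\|\cdot-x\|$. The function $q$ is differentiable at $x$ with derivative $[x,\cdot]$. It follows that $(\Lambda-1)x$ is a subgradient at $x$ of the convex function $\Lambda\varphi+h+\varepsilon\|\cdot-x\|$. The last two summands are continuous, so the sum rule gives

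$$(\Lambda-1)x=\Lambda\xi+\nu+e,\qquad\xi\in\partial\varphi(x),\quad\nu\in\partial h(x),\quad\|e\|\le\varepsilon .$$

By (2.1), $\varphi^*(\xi)\ge\sup_{g\in G}\{[\xi,g]-q(g)\}\ge q(\xi)$. Thus

$$[\xi,x]=\varphi(x)+\varphi^*(\xi)\ge\Gamma(x)+q(x)+q(\xi),$$

that is, $q(x-\xi)\le-\Gamma(x)$. Since $\Lambda(x-\xi)=x+\nu+e$, we get

$$\Lambda^2\Gamma(x)+q(x)+[\nu+e,x]+q(\nu+e)\le0 .$$

Finally, $q(x)=\varphi(x)-\Gamma(x)\ge-H(0)-\Gamma(x)$. ∎

*Proof of Theorem 1.* Translate so that $\tilde x=0$. If $A'$ is a nonempty convex set, $\rho=\operatorname{dist}(\cdot,A')$ and $\mu\in\partial\rho(x)$, then the subgradient inequality gives

$$\|\mu\|\le1,\qquad[\mu,x]\ge\rho(x)+\sigma_{A'}(\mu). \tag{4.5}$$

In particular, $\mu\in\operatorname{bar}A'$.

(a) Fix $\kappa>0$ with $\kappa\theta(A)\le\frac12$. Take $A'=A$ and apply Lemma 1 to $h=\frac\kappa2\rho^2+\varepsilon\|\cdot\|$. Then

$$\nu+e=\kappa\rho(x)\mu+e',\qquad\mu\in\partial\rho(x),\quad\|e'\|\le2\varepsilon,\quad[e',x]\ge0 .$$

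Since $0\in A$, (4.5) gives $[\mu,x]\ge\rho(x)$, and also $q(\mu)\ge-\theta(A)$. Hence (4.4) yields

$$(\Lambda^2-1)\Gamma(x)+\tfrac\kappa2\rho(x)^2-2\varepsilon\kappa\rho(x)-2\varepsilon^2\le H(0).$$

Let $\Lambda\to\infty$ and $\varepsilon\to0$. For the corresponding points $x$ we obtain $\Gamma(x)\to0$ and $\limsup\rho(x)^2\le2H(0)/\kappa$. By (4.3), $\operatorname{dist}(G,A)^2\le2H(0)/\kappa$. Choose $\kappa=1/(2\theta(A))$ if $\theta(A)>0$, and let $\kappa\to\infty$ otherwise.

(b) Fix $0<\varepsilon<r/3$ and take $A'=(1-\varepsilon/r)A$. This set has the same barrier cone as $A$ and contains the open ball of radius $r-\varepsilon$ about $0$. By convexity, every point at distance less than $\varepsilon$ from $A'$ lies in $A$. Apply Lemma 1 to $h=\Lambda\rho+(r-2\varepsilon)\|\cdot\|$. Then

$$\nu+e=\Lambda\mu+e',\qquad\mu\in\partial\rho(x),\quad\|e'\|\le r-\varepsilon,\quad[e',x]\ge(r-3\varepsilon)\|x\| .$$

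Here $q(\mu)\ge0$ and $q(e')\ge-r^2/2$. Also $\sigma_{A'}(\mu)\ge(r-\varepsilon)\|\mu\|\ge-[\mu,e']$, so (4.5) gives $[\mu,x]+[\mu,e']\ge\rho(x)$. Therefore (4.4) yields

$$(\Lambda^2-1)\Gamma(x)+\Lambda\rho(x)+(r-3\varepsilon)\|x\|\le H(0)+\tfrac12r^2 .$$

For large $\Lambda$ we have $\rho(x)<\varepsilon/2$, and by (4.3) some $g\in G$ has $\|g-x\|<\varepsilon/2$. Then $g\in A$ and

$$\|g\|\le\frac{H(0)+r^2/2}{r-3\varepsilon}+\frac\varepsilon2 .$$

Letting $\varepsilon\to0$ proves (4.2). ∎

Several earlier results are special cases of Theorem 1. For $A=\{\tilde x\}$, (4.1) is the inequality (2.4) of [4, 25], on which our proof relies. For $A=\{\tilde z\}\times W$ and $A=Z\times\{\tilde w\}$, it shows that the domain and range have convex closures. This goes back to Minty [13] and Rockafellar [20]; see [21] for type (NI). Gossez [8] showed that the statement about the range can fail in nonreflexive spaces, so (2.1) cannot simply be omitted.

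Pairing a convex representation of $G$ with a second convex function is a method of Simons-Zălinescu [23], developed in [11, 18]. In that method the second function majorizes $-q$, which forces near-minimizers toward the graph. Our $h$ need not do so, and the nonconvex penalty $(\Lambda-1)\Gamma$ takes over this role.

**THEOREM 2.** *For every nonempty open convex set $A\subset E$,*

$$m(A)=\begin{cases}1&\text{if }\theta(A)=0,\\ d(A)&\text{if }\theta(A)>0.\end{cases} \tag{4.6}$$

*Moreover, if $\theta(A)>0$ and $k$ is an integer with $2\le k\le d(A)$, there is a $C^\infty$ convex function on $Z$ whose gradient has a graph $G\in\mathcal M$ satisfying*

$$A\cap\operatorname{conv}_kG\ne\emptyset,\qquad\operatorname{dist}(\operatorname{conv}_{k-1}G,A)>0. \tag{4.7}$$

The next lemma reduces the construction, and also that of §5, to Euclidean space.

**LEMMA 2.** *Let $A$ be convex with $0\in A$. Let $0<c<\theta(A)$, and let $k$ be an integer with $1\le k\le d(A)$. Then there exist $n\geq1$, $K<\infty$ and a seminorm $|\cdot|_*$ on $\mathbb R^n\times\mathbb R^n$ with the following properties, where*

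$$l(u,y):=\sqrt c\,(y_1-u_1),\qquad p:=l+|\cdot|_* .$$

*(a) The null space $L$ of $|\cdot|_*$ has codimension $k$ and lies in $\ker l$.*

*(b) Let $G_0\subset\mathbb R^n\times\mathbb R^n$ be maximal monotone. Suppose $0$ is an average from $G_0$ with defect $\delta$, and $p\ge\beta$ on $\operatorname{conv}_mG_0$. Then for each $\tau>0$ there is $G\in\mathcal M$ such that $0$ is an average of equally many points of $G$, with defect $\tau^2\delta$, and*

$$\operatorname{dist}(\operatorname{conv}_mG,A)\ge\tau\beta-K. \tag{4.8}$$

*If $G_0$ is the graph of the gradient of a $C^\infty$ convex function, so is $G$.*

*Proof.* Choose linearly independent $\ell_1,\dots,\ell_k\in\operatorname{bar}A$ with $q(\ell_1)<-c\|\ell_1\|^2$, and let $S$ be their span. Perturbing and rescaling $\ell_1$ gives a combination $\ell$ of the $\ell_i$, with all coefficients positive, such that $q(\ell)=-c$ and $\|\ell\|<1$. Hence there are a compact symmetric neighborhood $V$ of $0$ in $S$ and a constant $K$ such that $\|\ell+\mu\|\le1$ and $\sigma_A(\ell+\mu)\le K$ for $\mu\in V$. It follows that

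$$\operatorname{dist}(x,A)\ge[\ell,x]+\max_{\mu\in V}[\mu,x]-K\quad\text{for all }x\in E. \tag{4.9}$$

Choose a finite-dimensional subspace $W_0\subset W$ so large that, for each $(\zeta,\omega)\in S$, one has $\omega\in W_0$, and $\zeta$ vanishes on $W_0$ only if $\zeta=0$. Write $\ell=(\bar\zeta,\bar\omega)$. Take a basis of $W_0$ consisting of $\omega_1=-\bar\omega/\sqrt c$ and a basis $\omega_2,\dots,\omega_n$ of $W_0\cap\ker\bar\zeta$. The map $Pz:=(\langle z,\omega_i\rangle)_i$ sends $Z$ onto $\mathbb R^n$, and $P^*y=\sum y_i\omega_i$.

For $\nu\in S$ there is a linear form $\hat\nu$ on $\mathbb R^n\times\mathbb R^n$ with $[\nu,(z,P^*y)]=\hat\nu(Pz,y)$. The map $\nu\mapsto\hat\nu$ is injective by the choice of $W_0$, and $\hat\ell=l$. So $|\cdot|_*:=\max_{\mu\in V}\hat\mu$ satisfies (a).

For (b), define the monotone set

$$G:=\{(z,P^*y)\mid(Pz,y)\in\tau G_0\}.$$

Let $\nu=(\zeta,\omega)\in E^*$. If $\omega\notin W_0=(\ker P)^\perp$, moving $z$ along $\ker P$ shows that $\inf_{g\in G}q(\nu-g)=-\infty$. If $\omega=P^*y'$, then

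$$\inf_{g\in G}q(\nu-g)=\inf_{(u,y)\in\tau G_0}(P^{**}\zeta-u)\cdot(y'-y).$$

By maximality of $\tau G_0$, this is at most $0$, with equality only if $(P^{**}\zeta,y')\in\tau G_0$. Thus $G$ is maximal monotone and satisfies (2.1).

Since $q(z,P^*y)=Pz\cdot y$, a linear right inverse of $P$ lifts the dilated average to an average from $G$ with value $0$ and defect $\tau^2\delta$. Estimate (4.8) follows from (4.9). If $G_0$ is the graph of $\nabla f$, then $G$ is the graph of the gradient of $z\mapsto\tau^2f(Pz/\tau)$. ∎

*Proof of Theorem 2.* If $\theta(A)=0$, Theorem 1(b) and (2.2) give $m(A)=1$. Assume from now on that $\theta(A)>0$, so that $d:=d(A)\ge1$.

Suppose $d<\infty$, and let $\Pi:E\to\mathbb R^d$ be given by a basis of $\operatorname{span}\operatorname{bar}A$. For $x\notin A$, separation gives $\nu\in\operatorname{bar}A$ with $[\nu,x']<[\nu,x]$ for all $x'\in A$. Therefore $A=\Pi^{-1}(\Pi A)$, and Proposition 2 gives $m(A)\le d$.

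It remains to prove (4.7), which implies $m(A)\ge d$. Translate so that $0\in A$, and apply Lemma 2 with any $c\in(0,\theta(A))$. We shall construct a gradient graph which lies on one side of $\ker l$ and touches it at exactly $k$ points.

Write $u=(u_1,u')\in\mathbb R\times\mathbb R^{n-1}$. If $n=1$, all terms and conditions involving $\mathbb R^{n-1}$ are to be omitted. Fix a smooth function $\psi$ on $\mathbb R^{n-1}$, supported in the unit ball and equal to $1$ near $0$. Choose $\varepsilon_0>0$ so that the Hessian of $u'\mapsto\psi(u')\,b\cdot u'$ has norm at most $\frac14$ whenever $|b|\le2\varepsilon_0$.

The space $(\ker l)/L$ has dimension $k-1$. So the $k$-tuples in $\ker l$ which are affinely independent modulo $L$ are dense. Choose such a tuple

$$x_i=\bigl(u^i,\ u^i+(0,b^i)\bigr),\qquad i=1,\dots,k,$$

with the $u^i$ distinct, with $|b^i|<\varepsilon_0$, and with the points $v^i:=(u^i)'$ at mutual distances greater than $2$.

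Let $\chi:\mathbb R^n\to[0,1]$ be smooth, compactly supported, and equal to $1$ exactly at $u^1,\dots,u^k$. Put

$$f_1(u):=u_1\sqrt{1+|u|^2},\qquad f_2(u):=f_1(u)-\int_{-\infty}^{u_1}(\chi\,\partial_1f_1)(t,u')\,dt .$$

Both functions have bounded Hessians. Moreover, $\partial_1f_1\ge\sqrt{1+|u|^2}$ and $\partial_1f_2=(1-\chi)\partial_1f_1$. Define

$$f(u):=\tfrac12|u|^2+\kappa f_2(u)+\sum_i\psi(u'-v^i)\,\bigl(b^i-\kappa\nabla_{u'}f_2(u^i)\bigr)\cdot(u'-v^i).$$

The terms in the sum have disjoint supports. For small $\kappa>0$, the Hessian of $f$ therefore lies between $\frac12I$ and $\frac32I$. The graph $G_0$ of $\nabla f$ contains every $x_i$, and

$$l(u,\nabla f(u))=\kappa\sqrt c\,(1-\chi(u))\,\partial_1f_1(u). \tag{4.10}$$

Translate $G_0$ by a vector of $\ker l$ so that $\sum x_i=0$. Then $0\in\operatorname{conv}_kG_0$, and any $k-1$ of the $x_i$ are linearly independent modulo $L$. Hence for each $j$ there is a linear form $\mu_j$, vanishing on $L$, with $\mu_j(x_i)=1$ for $i\ne j$. Choose pairwise disjoint open neighborhoods $U_i$ of the $x_i$ such that $\mu_j>\frac12$ on $U_i$ whenever $i\neq j$.

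By (4.10), $l\ge0$ on $G_0$, with equality only at the $x_i$. By (4.10) again and the linear growth of $\nabla f$, there is $c'>0$ with

$$l(x)\ge c'(1+|x|)\quad\text{on }G_0\setminus\textstyle\bigcup_iU_i .$$

Consequently, for all sufficiently small $\varepsilon>0$ and every $j$,

$$\varepsilon\mu_j\le|\cdot|_*\ \text{ everywhere},\qquad l+\varepsilon\mu_j\ge\varepsilon/2\ \text{ on }G_0\setminus U_j .$$

Given any $k-1$ points of $G_0$, some $U_j$ contains none of them. Thus $p\ge\varepsilon/2$ on $\operatorname{conv}_{k-1}G_0$. Lemma 2(b), with $\tau$ large, now gives (4.7). ∎

For linear inequalities we obtain a theorem of the alternative on a nonconvex set.

**COROLLARY 2A.** *Let $G\in\mathcal M$, and suppose the set (3.2) is nonempty and $([\nu_i,\nu_j])$ is copositive. Then exactly one of the following holds:*

*(i) some $g\in G$ satisfies $[\nu_i,g]<\beta_i$ for all $i$;*

*(ii) some nonzero $\lambda\in\mathbb R^k_+$ satisfies $\sum\lambda_i([\nu_i,g]-\beta_i)\ge0$ for all $g\in G$.*

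*Proof.* By separation in $\mathbb R^k$, (ii) holds exactly when $\operatorname{conv}G$ misses $A$. Apply Theorem 2. ∎

**COROLLARY 2B.** *Let $Q\subset E$ be a nonempty open convex cone. The set $G+Q$ is convex for every $G\in\mathcal M$ if and only if $Q$ has copositive normals or is a halfspace.*

*Proof.* Convexity of $G+Q$ means that $G+Q=\operatorname{conv}G+Q$. This holds for all $G$ exactly when $m(x-Q)=1$ for all $x\in E$. By (4.6), that is the case exactly when $\theta(Q)=0$ or $d(Q)=1$. ∎

Convexity of the set of strictly feasible perturbations is familiar in interior-point theory. See Kojima-Megiddo-Noma [9] for the orthant and Monteiro-Pang [15] for the semidefinite cone. Corollary 2B classifies all open convex cones in $E$ for which this convexity holds throughout $\mathcal M$.

**5. Refinements: approximate feasibility with $m$ points.** When $m$ points cannot reach $A$, one might still expect them to come closer than one point does. For bounded sets in Hilbert space, for instance, Maurey's lemma [17] approximates any average by an $m$-point average with error $O(m^{-1/2})$. We show that, if $d(A)=\infty$, there is no such gain in terms of the defect.

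For a nonempty convex $A$, let $c_m(A)$ be the least constant $c\geq0$ such that

$$\operatorname{dist}(\operatorname{conv}_mG,A)^2\le c\,\delta$$

whenever $G\in\mathcal M$ and $A$ contains an average from $G$ with defect $\delta$.

**THEOREM 3.** *One always has $c_m(A)\le4\theta(A)$. If $1\le m<N$ are integers and $2N-1\le d(A)$, then*

$$c_m(A)\ge4\theta(A)\left(1-\sqrt{\frac{m-1}{N-1}}\right)^2. \tag{5.1}$$

*In particular, $c_1(A)=4\theta(A)$ if $d(A)\ge3$, and $c_m(A)=4\theta(A)$ for every $m$ if $d(A)=\infty$.*

*Proof.* The upper bound follows from (4.1) and (2.2). For (5.1), assume $\theta(A)>0$ and $0\in A$, and put $\alpha:=\sqrt{(m-1)/(N-1)}$. Apply Lemma 2 with $k=2N-1$ and $0<c<\theta(A)$. In the coordinates $(s,t)$ given by $u=s-t$, $y=s+t$, we have

$$u\cdot y=|s|^2-|t|^2,\qquad l=2\sqrt c\,t_1 .$$

By Minty's correspondence [14], the set $\{t=\Phi(s)\}$ is maximal monotone for every nonexpansive $\Phi:\mathbb R^n\to\mathbb R^n$.

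Let $e_1$ be the first unit vector. In these coordinates, the subspaces $\{(v,v)\mid v\perp e_1\}$ and $\{(v,-v)\mid v\perp e_1\}$ have a sum of codimension $2$. Their images modulo $L$ therefore span at least $2N-3$ dimensions, and one image has dimension at least $N-1$. So there exist a sign $\sigma$, a subspace $U\subset e_1^\perp$ of dimension $N-1$, and $c'>0$ such that

$$|(v,\sigma v)|_*\ge c'|v|\quad\text{for all }v\in U. \tag{5.2}$$

Let $\Delta\subset U$ be a regular simplex centered at $0$, with unit vertices $v_1,\dots,v_N$. Any two points of $\Delta$ have inner product at least $-1/(N-1)$. For a convex combination $\bar\pi=\sum_{j=1}^m\lambda_j\pi_j$ of points of $\Delta$, it follows that

$$|\bar\pi|^2\ge\sum\lambda_j^2|\pi_j|^2-\frac{1-\sum\lambda_j^2}{N-1}\ge\frac1m\Bigl(\sum\lambda_j|\pi_j|\Bigr)^2-\frac{\alpha^2}m .$$

Hence

$$\sum\lambda_j|\pi_j|\le\alpha+\sqrt m\,|\bar\pi|. \tag{5.3}$$

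Fix $a,b>0$ with $a^2+b^2=1$, and let $R>1$. Write $R\pi(s)$ for the Euclidean projection of $s\in\mathbb R^n$ onto $R\Delta$, and put $r(s):=s-R\pi(s)$. Define

$$\Phi(s):=\sigma\sqrt{R^2-1}\,\pi(s)+\bigl\{a(1-|\pi(s)|)+b|r(s)|\bigr\}e_1 .$$

The Cauchy-Schwarz inequality and the firm nonexpansiveness of projections give

$$|\Phi(s)-\Phi(s')|^2\le R^2|\pi(s)-\pi(s')|^2+|r(s)-r(s')|^2\le|s-s'|^2 .$$

So the graph $G_0$ of $\Phi$ is maximal monotone. It contains the $N$ points $(Rv_i,\sigma\sqrt{R^2-1}\,v_i)$, whose equally weighted average is $0$ and has defect $1$.

Consider $x=\sum_{j=1}^m\lambda_j(s_j,\Phi(s_j))\in\operatorname{conv}_mG_0$, and put

$$\bar\pi:=\sum\lambda_j\pi(s_j),\qquad X:=\sum\lambda_j|\pi(s_j)|\le1,\qquad Y:=\sum\lambda_j|r(s_j)| .$$

Then

$$p(x)=2\sqrt c\,\{a(1-X)+bY\}+|x|_* .$$

Suppose $p(x)<2\sqrt c$. Then $bY<1$ and $|x|_*<2\sqrt c$. The first inequality shows that $x$ differs from $R(\bar\pi,\sigma\bar\pi)$ by a vector of length at most $3+1/b$ in the coordinates $(s,t)$. The second, with (5.2), then gives $|\bar\pi|=O(1/R)$, uniformly in $x$. By (5.3), $X\le\alpha+O(1/R)$. Thus in every case

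$$p(x)\ge\beta_R:=2\sqrt c\,a\,(1-\alpha-K'/R),$$

with $K'\ge0$ independent of $x$ and $R$.

For large $R$, apply Lemma 2(b) and let $\tau\to\infty$. This gives $c_m(A)\ge\beta_R^2$. Now let $R\to\infty$, then $a\to1$, and finally $c\to\theta(A)$. This proves (5.1). The last assertions follow by taking $N=2$ and $N\to\infty$, respectively. ∎

When $\theta(A)>0$ and $1<m<d(A)<\infty$, we have not determined the exact value of $c_m(A)$.

**6. Application to variational inequalities in reflexive spaces.** Let $Z$ be reflexive. Let $C\subset Z$ be nonempty, closed and convex, with recession cone $0^+C$ and barrier cone $D$, so that $D^\circ=0^+C$. Assume $\operatorname{int}D\ne\emptyset$, which is the bounded section condition of [12, §3].

Call $T$ *admissible* if $T$ is monotone and $T+N_C$ is maximal monotone. Fix a bounded linear map $B:Z\to W$, not assumed monotone, and put $F:=T+B$. The parameters for which the variational inequality for $F$ on $C$ is strictly feasible form the set $F(C)+\operatorname{int}D$.

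**THEOREM 4.** *(a) If $\langle z,Bz\rangle\ge0$ for all $z\in0^+C$, then for every admissible $T$,*

$$\operatorname{conv}F(C)+\operatorname{int}D=F(C)+\operatorname{int}D. \tag{6.1}$$

*(b) If $\langle z,Bz\rangle<0$ for some $z\in0^+C$, and $\operatorname{int}C\ne\emptyset$, then the least $m$ such that*

$$\operatorname{conv}F(C)+\operatorname{int}D=\operatorname{conv}_mF(C)+\operatorname{int}D\quad\text{for every admissible }T$$

*is $\dim\operatorname{span}0^+C$. If this dimension is infinite, no finite $m$ suffices.*

*Proof.* For $a\in W$ put

$$A_a:=\{(z,w)\mid a-w-Bz\in\operatorname{int}D\}.$$

Writing its points as $(z,a-Bz-y)$, with $z\in Z$ and $y\in\operatorname{int}D$, shows that

$$\operatorname{bar}A_a=\{(\zeta,B^*\zeta)\mid-\zeta\in0^+C\}.$$

Thus $d(A_a)=\dim\operatorname{span}0^+C$, and $\theta(A_a)=0$ exactly under the hypothesis of (a). Let $G$ be the graph of $T+N_C$. Since $0\in N_C(z)\subset D$ for $z\in C$, and $D+\operatorname{int}D=\operatorname{int}D$, we have

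$$A_a\cap\operatorname{conv}_mG\ne\emptyset\iff a\in\operatorname{conv}_mF(C)+\operatorname{int}D .$$

Theorem 2 now gives (a) and the upper bound in (b).

For the lower bound, let $k$ be an integer with $2\le k\le d(A_0)$, and take a gradient graph satisfying (4.7) for $A_0$. Fix $z_0\in\operatorname{int}C$. Each map $x\mapsto\tau x+(z_0,-Bz_0)$, $\tau>0$, sends $A_0$ onto itself. For small $\tau$, it sends the $k$ graph points whose average lies in $A_0$ into $C\times W$. The image of the graph defines a continuous monotone operator $T$ on all of $Z$, which is admissible by [19]. For this $T$, the origin belongs to $\operatorname{conv}_kF(C)+\operatorname{int}D$ but not to $\operatorname{conv}_{k-1}F(C)+\operatorname{int}D$. ∎

For $B=0$, formula (6.1) is the second equality of [12, (4.36)]. For $C=\mathbb R^n_+$ with $n\ge2$, Theorem 4 says that (6.1) holds for all admissible $T$ exactly when $B$ is copositive. By Murty-Kabadi [16], deciding this for a rational matrix $B$ is co-NP-complete. Theorem 4 concerns feasibility only, and makes no claim of solvability for nonmonotone $F$.

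In the monotone case, Theorem 1 also gives a stability test in which none of the sampled points $z_j$ need belong to $C$.

**COROLLARY 1A.** *Let $T$ be maximal monotone. If an average $(\tilde z,\tilde w)$ from its graph satisfies $\tilde z\in\operatorname{int}C$ and $a-\tilde w\in\operatorname{int}D$, then some point of the graph satisfies the same conditions. Consequently $T$ is admissible, and $a'\in T(z)+N_C(z)$ is solvable for all $a'$ near $a$.*

*Proof.* The barrier cone of $\operatorname{int}C\times(a-\operatorname{int}D)$ is $(-D^\circ)\times D$, on which $q\ge0$. Theorem 1(b) supplies the graph point. The domain of $T$ then meets $\operatorname{int}C$, so $T+N_C$ is maximal by [19]. For admissible $T$, strict feasibility implies stable solvability by [12, Theorem 4]. ∎

## REFERENCES

[1] H. Brézis and A. Haraux, "Image d'une somme d'opérateurs monotones et applications," Israel J. Math. 23 (1976), 165-186.

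[2] R. S. Burachik, C. A. Sagastizábal and B. F. Svaiter, "ε-enlargements of maximal monotone operators: theory and applications," in Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, Kluwer, 1999, pp. 25-43.

[3] R. S. Burachik and B. F. Svaiter, "Maximal monotone operators, convex functions and a special family of enlargements," Set-Valued Anal. 10 (2002), 297-316.

[4] P. L. Combettes and J. N. Mayrand, "Lower bounds on the Haraux function," J. Approx. Theory 315 (2026), 106284.

[5] H. G. Eggleston, Convexity, Cambridge Univ. Press, 1958.

[6] I. Ekeland, "On the variational principle," J. Math. Anal. Appl. 47 (1974), 324-353.

[7] S. Fitzpatrick, "Representing monotone operators by convex functions," Proc. Centre Math. Anal. Austral. Nat. Univ. 20 (1988), 59-65.

[8] J.-P. Gossez, "On a convexity property of the range of a maximal monotone operator," Proc. Amer. Math. Soc. 55 (1976), 359-360.

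[9] M. Kojima, N. Megiddo and T. Noma, "Homotopy continuation methods for nonlinear complementarity problems," Math. Oper. Res. 16 (1991), 754-774.

[10] O. L. Mangasarian and L. McLinden, "Simple bounds for solutions of monotone complementarity problems and convex programs," Math. Programming 32 (1985), 32-40.

[11] J. E. Martínez-Legaz, "Some generalizations of Rockafellar's surjectivity theorem," Pacific J. Optim. 4 (2008).

[12] L. McLinden, "Stable monotone variational inequalities," MRC Technical Summary Report 2734, Univ. of Wisconsin-Madison, 1984.

[13] G. J. Minty, "On the maximal domain of a 'monotone' function," Michigan Math. J. 8 (1961), 135-137.

[14] G. J. Minty, "Monotone (nonlinear) operators in Hilbert space," Duke Math. J. 29 (1962), 341-346.

[15] R. D. C. Monteiro and J.-S. Pang, "On two interior-point mappings for nonlinear semidefinite complementarity problems," Math. Oper. Res. 23 (1998), 39-60.

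[16] K. G. Murty and S. N. Kabadi, "Some NP-complete problems in quadratic and nonlinear programming," Math. Programming 39 (1987), 117-129.

[17] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," Séminaire d'Analyse Fonctionnelle 1980-1981, Exposé V, École Polytechnique.

[18] M. Rocco and J. E. Martínez-Legaz, "On surjectivity results for maximal monotone operators of type (D)," J. Convex Anal. 18 (2011), 545-576.

[19] R. T. Rockafellar, "On the maximality of sums of nonlinear monotone operators," Trans. Amer. Math. Soc. 149 (1970), 75-88.

[20] R. T. Rockafellar, "On the virtual convexity of the domain and range of a nonlinear maximal monotone operator," Math. Annalen 185 (1970), 81-90.

[21] S. Simons, "'Densities' and maximal monotonicity," J. Convex Anal. 23 (2016), 1017-1050.

[22] S. Simons, "A stand-alone analysis of quasidensity," J. Nonlinear Var. Anal. 4 (2020), 163-188.

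[23] S. Simons and C. Zălinescu, "A new proof for Rockafellar's characterization of maximal monotone operators," Proc. Amer. Math. Soc. 132 (2004), 2969-2972.

[24] M. D. Voisei and C. Zălinescu, "Strongly-representable monotone operators," J. Convex Anal. 16 (2009), 1011-1033.

[25] W. Yang, "Sharp lower bounds on the Haraux function beyond reflexivity," arXiv:2608.13139, 2026.
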